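# Arbitrary Dynamics and Sharp Limit-Set Bounds for Decentralized Multi-Task Q-Learning in Nearly Observable POMDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper we determine how far the convergence result for the decentralized multi-task Q-learning algorithm of Stanković, Beko and Stanković can be improved. We consider two actions, positive transition and reward probabilities, observation-independent behavior policies, the greedy target policy, and sensors that err with probability at most $\epsilon$. Near a regular minimizer of the fully observed criterion, the limit set of the mean ODE has diameter $O(\epsilon^2)$ if the criterion vanishes there, and $O(\epsilon)$ if the tasks conflict. Under explicit spanning and nondegeneracy conditions both orders are attained, and on these scales the motion is arbitrary. A finite sensor for one agent, designed for the given model, makes $d$ linear combinations of the parameters follow any prescribed continuous vector field to any accuracy. So do the weak limits of the iterates under uniform averaging. The conditions hold on open sets of tabular models with $n\ge3$ states, with $d=n-2$ for one task and $d=n-1$ for two conflicting tasks. If the joint posterior used by the algorithm is replaced by a product of state beliefs, the ODE is a descent flow for every sensor.**

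## I. Introduction

Greedy-GQ is an off-policy form of Q-learning that descends the projected Bellman error. In fully observed Markov decision processes (MDPs), its guarantees concern convergence to *stationary points* [2], [3]. Stanković, Beko and Stanković [1] extended it to networks of agents solving different partially observable MDPs (POMDPs) with shared parameters. Their updates are weighted by the *joint posterior* of two successive hidden states, in place of the product of beliefs used in [4]. They assert weak convergence to a *bounded invariant set* of a mean ordinary differential equation (ODE). One would expect this set to consist of stationary points, at least for accurate sensors.

Other value-based methods are known to oscillate or to lack fixed points [5]–[7], and attracting cycles have recently been constructed for Q-learning with aggregated states [8]. Those examples use semi-gradient updates and a behavior policy that changes with the estimates. For fixed behavior policies, instability and multiple solutions have been obtained with restricted features [9]. None of these mechanisms applies to a gradient method with a fixed behavior policy and tabular features.

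In this paper we show that the expectation is false even in that case, and we find the exact order of the failure. The results are local, near a regular minimizer. They assume two actions, positive transition and reward probabilities, observation-independent behavior policies, exact posteriors and the greedy target policy. The contributions are:

a) upper bounds on the diameter of the limit set for all sensors with error $\epsilon$, of order $\epsilon^2$ for *compatible* tasks and $\epsilon$ for *conflicting* tasks;

b) matching lower bounds under assumptions (A3)–(A5) below, obtained by approximating *any* vector field of a model-dependent dimension $d\ge1$ through the choice of one sensor;

c) verification of these assumptions on open sets of models and for most random tabular models, including two agents whose limit sets have diameter $O(\epsilon^2)$ separately and order $\epsilon$ when they share parameters;

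d) a proof that product weights give a descent flow, so that the oscillations are caused by the joint posterior.

The lower bounds are worst-case over sensors: the sensor is tuned to the model and has $O(1/\epsilon)$ symbols. The idea of realizing arbitrary dynamics inside a restricted class goes back to Smale [10], and was applied to learning in games in [11]. We also use the classical expansion of polynomials in ridge functions [12] and a standard slow-manifold argument. To our knowledge, neither the two scaling laws nor the construction through the sensor has appeared before.

## II. Problem Definition

### A. General Setting

Consider $N\ge1$ independent POMDPs with states $\mathcal S=\{1,\dots,n\}$ and actions $\{0,1\}$. We omit the agent index $i$ where possible. Each agent has transition probabilities $P(k|j,a)$, a reward law $\rho(R|s,a)$ on a finite set, a discount factor $\gamma\in(0,1)$, features $\phi(s,a)\in\mathbb R^p$, and a *sensor* $Y(y|s)$ on a finite alphabet. Given $(s_t,a_t)$, the variables $y_t$, $R_t$ and $s_{t+1}$ are drawn independently. Actions are drawn independently of the past and of $y_t$ from a behavior policy $\pi(a)$. All processes are in steady state.

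(A1) All entries of $P$, $\rho$ and $\pi$ are positive, and $C=E\{\phi(s_t,a_t)\phi(s_t,a_t)^T\}$ is nonsingular, for every agent.

A sensor has *error at most* $\epsilon$ if some decoder $\hat s(y)$ satisfies $\Pr\{\hat s(y_t)\ne s\,|\,s_t=s\}\le\epsilon$ for all $s$. It is *exact* if this holds with $\epsilon=0$.

As in [1], the history $\mathcal X_t$ contains the observations, actions and rewards up to time $t$. Define
$$v_t(k)=\Pr\{s_t=k|\mathcal X_t\},\qquad \xi_t(j,k)=\Pr\{s_t=j,s_{t+1}=k|\mathcal X_{t+1}\}.$$
Put $\psi_k=\phi(k,1)-\phi(k,0)$ and $\psi(v)=\sum_kv(k)\psi_k$. The greedy target action [1, (11)] is $\tilde a_{t+1}(\theta)=1\{\psi(v_{t+1})^T\theta>0\}$.

### B. Algorithm and Mean ODE

Let
$$\hat b_t=R_t\sum_{j,k}\xi_t(j,k)\phi(j,a_t),\qquad \hat C_t=\sum_{j,k}\xi_t(j,k)\phi(j,a_t)\phi(j,a_t)^T,$$
$$\hat B_t(\theta)=\sum_{j,k}\xi_t(j,k)\phi(k,\tilde a_{t+1}(\theta))\phi(j,a_t)^T,\qquad \hat e_t(\theta)=\hat b_t-\hat C_t\theta+\gamma\hat B_t(\theta)^T\theta .$$
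Their means are $b$, $C$, $B(\theta)$ and $e(\theta)=b-D(\theta)\theta$, where $D(\theta)=C-\gamma B(\theta)^T$. Only $B$ depends on the sensor.

The parameter $\theta^i$ consists of a shared block $\bar\theta$ and a local block $\tilde\theta^i$. Given weights $q^i>0$, put $\omega_i=q^i/N$ and $\vartheta=(\bar\theta,\sqrt{\omega_1}\tilde\theta^1,\dots,\sqrt{\omega_N}\tilde\theta^N)$, and write $\theta^i=L_i\vartheta$. With uniform averaging of the shared block, the algorithm of [1] reads
$$\begin{aligned}\vartheta_{t+1}&=\vartheta_t+\mu\sum_i\omega_iL_i^T\big(\hat e^i_t(\theta^i_t)-\gamma^i\hat B^i_t(\theta^i_t)w^i_t\big),\\ w^i_{t+1}&=w^i_t+\nu\big(\hat e^i_t(\theta^i_t)-\hat C^i_tw^i_t\big).\end{aligned}\tag{1}$$
Its slow ODE [1, (19), (20)] is
$$\dot\vartheta=F(\vartheta)=\sum_i\omega_iL_i^TD^i(\theta^i)^T(C^i)^{-1}e^i(\theta^i).\tag{2}$$
Since $F$ may be discontinuous, a *solution* is an absolutely continuous path whose velocity lies a.e. in the closed convex hull of the limit values of $F$ at the current point. Any bound on the distance between $F$ and a continuous field on an open set therefore applies to $\dot\vartheta$.

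### C. Compatible and Conflicting Tasks

With exact sensors, (2) descends the criterion $J=\sum_i\omega_i\,e^{iT}(C^i)^{-1}e^i$. We work near a regular local minimizer.

(A2) With exact sensors, $F(\vartheta_*)=0$. For every agent, $D_*=D(\theta_*)$ is nonsingular and $\Delta_k=\psi_k^T\theta_*\ne0$ for all $k$.

A star denotes values at $\vartheta_*$ under exact sensors. In particular, $a_*(k)=1\{\Delta_k>0\}$ and $w_*=C^{-1}(b-D_*\theta_*)$. The tasks are *compatible* if $J_*=0$, that is, if every $w_*^i$ vanishes. Otherwise they are *conflicting*. A single tabular task with unique optimal actions satisfies (A2) with $\theta_*=Q^*$ and $J_*=0$.

The right side of (2) is a polynomial $\Phi(\vartheta,B^1,\dots,B^N)$, affine in $\vartheta$, and
$$\Phi(\vartheta,B_*^1,\dots,B_*^N)=-M(\vartheta-\vartheta_*),\qquad M=\sum_i\omega_iL_i^TD_*^{iT}(C^i)^{-1}D^i_*L_i\succ0.\tag{3}$$
Fix an open ball $\mathcal B$ centered at $\vartheta_*$, on whose closure no $\psi_k^{iT}\theta^i$ vanishes. The constants $K$, and those implied by $O(\cdot)$, never depend on $\epsilon$.

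## III. Upper Bounds

### A. Size of the Limit Set

*Theorem 1:* Let (A1) and (A2) hold. There are $K,\epsilon_0>0$ such that the following holds for all sensors with error at most $\epsilon\le\epsilon_0$. Solutions of (2) starting in $\mathcal B$ remain there, and the union $\Omega$ of their limit sets satisfies:

a) $|\vartheta-\vartheta_*|\le K\epsilon$ for all $\vartheta\in\Omega$;

b) $\operatorname{diam}\Omega\le K\epsilon^2$ if $J_*=0$.

*Proof:* a) Write $v=v_{t+1}$ and let $k^\star$ maximize $v(k)$. Optimality of this estimate gives
$$\Pr\{s_{t+1}\ne k^\star\}=E\{1-v(k^\star)\}\le\epsilon .$$
There is $\beta>0$ such that $v(k^\star)\ge1-\beta$ forces $\tilde a_{t+1}=a_*(k^\star)$ throughout $\mathcal B$. By Markov's inequality, $\Pr\{\tilde a_{t+1}\ne a_*(s_{t+1})\}\le\epsilon+\epsilon/\beta$. Hence $B(\theta)-B_*=O(\epsilon)$, and (3) gives $F=-M(\vartheta-\vartheta_*)+O(\epsilon)$ on $\mathcal B$. This proves invariance and a).

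b) Let $u$ be the first marginal of $\xi=\xi_t$. By Bayes' rule, $\xi$ is obtained by scaling the rows and columns of the matrix $P(k|j,a_t)$. Therefore
$$u(j)v(k)=\sum_{j',k'}\xi(j,k')\xi(j',k)\le P_{\min}^{-2}\,\xi(j,k).$$
The matrix $\xi-uv^T$ has zero row and column sums. Its entrywise $\ell_1$-norm is thus at most four times that of the submatrix with $j\ne\hat s(y_t)$ and $k\ne\hat s(y_{t+1})$. The expected $\xi$-mass of this submatrix is the probability of two successive decoding errors, which is at most $\epsilon^2$. Consequently,
$$E\|\xi-uv^T\|_1=O(\epsilon^2).$$

Replacing $\xi$ by $uv^T$ gives $(B(\theta)-B_*)^T\theta=\Lambda(\theta)+O(\epsilon^2)$, where
$$\Lambda(\theta)=E\Big\{\sum_ju(j)\phi(j,a_t)\,\max_a\sum_kv(k)\big[\phi(k,a)-\phi(k,a_*(k))\big]^T\theta\Big\}.$$
On $\mathcal B$, the maximum is Lipschitz with constant $K(1-v(k^\star))$. Indeed, either $v(k^\star)\ge1-\beta$ and the maximizer is always $a_*(k^\star)$, or $1-v(k^\star)>\beta$. So $\Lambda$ has Lipschitz constant $O(\epsilon)$.

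Since $w_*=0$, we have $e(\theta)=-D_*(\theta-\theta_*)+\gamma(B(\theta)-B_*)^T\theta$. This is $O(\epsilon)$ within distance $2K\epsilon$ of $\vartheta_*$. On that ball,
$$F=-M(\vartheta-\vartheta_*)+\sum_i\gamma^i\omega_iL_i^TD_*^{iT}(C^i)^{-1}\Lambda^i(\theta^i)+O(\epsilon^2).$$
For small $\epsilon$, the distance $r$ between two solutions in the ball therefore satisfies $\dot r\le-\frac12\lambda_{\min}(M)r+O(\epsilon^2)$. Applying this to time shifts of any two solutions proves b). ■

### B. Product Weights

*Proposition 1:* Let (A1) hold, and replace $\xi_t(j,k)$ by $v_t(j)v_{t+1}(k)$ in the algorithm. Let $\tilde J=\sum_i\omega_ie^{iT}(C^i)^{-1}e^i$ be formed from the resulting residuals. For any sensors, every solution of the resulting ODE satisfies $d\tilde J/d\tau=-2|\dot\vartheta|^2$ a.e. In particular, $\int_0^\infty|\dot\vartheta|^2d\tau<\infty$.

*Proof:* We use the nonsmooth chain-rule argument of [13]. The residual is now the Lipschitz function
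$$e(\theta)=b-C\theta+\gamma E\Big\{\sum_jv_t(j)\phi(j,a_t)\max_a\sum_kv_{t+1}(k)\phi(k,a)^T\theta\Big\}.$$
For fixed $v$, the function $\psi(v)^T\theta(\tau)$ has zero derivative a.e. on its zero set. By Fubini's theorem, at a.e. $\tau$ we have $\psi(v_{t+1})^T\dot\theta=0$ almost surely on the event of a tie. At such times, dominated convergence gives $\dot e=-\lim_{\theta'\to\theta}D(\theta')\dot\theta$. Hence $F(\vartheta')^T\dot\vartheta\to-\frac12\,d\tilde J/d\tau$ as $\vartheta'\to\vartheta$. The identity follows from the definition of a solution. ■

## IV. Lower Bounds

### A. Assumptions

From now on, agents $2,\dots,N$ have exact sensors, and unindexed quantities belong to agent 1. Put $g(v)=L^T\psi(v)$, so that the target action is $1\{g(v_{t+1})^T\vartheta>0\}$. Define the *tie beliefs* and the subspace they sense by
$$\mathcal T=\{v>0:\mathbf 1^Tv=1,\ \Delta^Tv=0\},\qquad \mathcal G=\{g(v):v\in\mathbb R^n,\ \Delta^Tv=0\}.$$

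Switching the target action from 0 to 1 adds $\Gamma(\xi_t,a_t)$ to $\hat B_t$, where $\Gamma(\xi,a)=\sum_{j,k}\xi(j,k)\psi_k\phi(j,a)^T$. The derivative of $\Phi$ with respect to $B^1$, at the starred values, is the linear map
$$\mathcal H(\Gamma)=\gamma\omega L^T\big(D_*^TC^{-1}\Gamma^T\theta_*-\Gamma w_*\big).$$
For a positive vector $u$, a belief $v\in\mathcal T$ and an action $a$, define a joint posterior and the corresponding *jump* of the field:
$$\xi^{u,v,a}(j,k)=\frac{u(j)P(k|j,a)\,v(k)}{\sum_lu(l)P(k|l,a)},\qquad h(u,v,a)=\mathcal H\big(\Gamma(\xi^{u,v,a},a)\big).$$
Let $\mathcal V$ be the linear span of all jumps, and let $d=\dim(\mathcal V\cap\mathcal G)$. As $u$ tends to the unit vector $\mathbf e_j$, the jump tends to
$$\mathcal H\big(\Gamma(\mathbf e_jv^T,a)\big)=-\gamma\omega\,\big(\phi(j,a)^Tw_*\big)\,g(v).\tag{4}$$

A family *positively spans* a space if its nonnegative combinations fill that space. Such a family has a finite subfamily with the same property, and the property survives small perturbations of that subfamily within the space.

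(A3) For some $v^0\in\mathcal T$, the jumps $h(u,v^0,a)$ positively span $\mathcal V$.

(A4) If $(j,a)\ne(j',a')$, no vector $\big(P(k|j,a)\rho(R|k,a_1)\big)_k$ is proportional to a vector $\big(P(k|j',a')\rho(R'|k,a_2)\big)_k$.

(A5) Either $J_*=0$, or $\phi(j,a)^Tw_*$ takes both signs.

For fixed $\rho$, (A4) fails only on a closed null set of transition laws. The other two assumptions are verified in Section V.

### B. Main Result

*Theorem 2:* Let (A1)–(A5) hold and let $d\ge1$. Put $m=2$ if $J_*=0$, and $m=1$ otherwise. There is a linear map $\Pi$ onto $\mathbb R^d$ with the following property.

For every continuous vector field $f$ on the closed unit ball of $\mathbb R^d$ and every $\delta>0$, there are $c,\epsilon_0>0$ such that each $\epsilon\le\epsilon_0$ admits a finite sensor with error at most $\epsilon$, a number $\eta>0$, a point $\vartheta_c$ and a compact neighborhood $\mathcal N\subset\mathcal B$ of $\vartheta_c$. The coordinate
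$$x=\Pi(\vartheta-\vartheta_c)/(c\,\epsilon^m)$$
maps the interior of $\mathcal N$ onto the open unit ball, and:

a) *Mean ODE.* Until $|x|$ first reaches 1, every solution of (2) starting in $\mathcal N$ remains in $\mathcal N$ and satisfies
$$|\eta^{-1}\dot x-f(x)|\le\delta\quad\text{a.e.}$$

b) *Iterates.* Start (1) from $\vartheta_0\in\mathcal N$ and any $w_0$, and freeze $\vartheta_t$ when it leaves a suitable ball containing $\mathcal N$ in its interior. As $\nu\to0$ and $\mu/\nu\to0$, the paths $\tau\mapsto\vartheta_{\lfloor\tau/\mu\rfloor}$ are tight, and every weak limit satisfies the conclusion of a) almost surely.

*Corollary 1:* Under the assumptions of Theorem 2, the supremum of $\operatorname{diam}\Omega$ over sensors with error at most $\epsilon$ is $\Theta(\epsilon^m)$.

If $d\ge2$, let $X$ be any compact connected subset of the open unit ball, and let $\delta>0$. For all small $\epsilon$ there is such a sensor for which, from a nonempty open set of initial conditions, $x(\tau)$ circulates forever and its limit set is within Hausdorff distance $\delta$ of $X$.

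*Proof:* Let $d\ge2$. Every connected open neighborhood of $X$ contains a smooth simple closed curve through any prescribed finite subset of $X$. Choose such a curve within Hausdorff distance $\delta/2$ of $X$. In tubular coordinates $(\varphi,y)\in S^1\times\mathbb R^{d-1}$, let $f$ be given by $\dot\varphi=1$, $\dot y=-y$, and extend it continuously. With a small enough tolerance in Theorem 2, a thin tube around the curve is forward invariant, and $\dot\varphi\ge\eta/2$ in it. Each limit set lies in the tube and meets all its cross-sections. Taking $X$ to be a segment gives the lower bound on the diameter.

If $d=1$, take $f(x)=x-4x^3$, which traps solutions in both intervals $\pm[1/4,3/4]$. The upper bounds follow from Theorem 1. ■

### C. Sensor Construction

The sensor usually reports the state, and occasionally emits an ambiguous symbol. An ambiguous symbol whose posterior is close to $\mathcal T$ acts as a relay on $g(v)^T\vartheta$. After a known state, this relay pushes along (4), which vanishes for compatible tasks. After another ambiguous symbol, it pushes along a jump $h(u,v,a)$. These two effects have orders $\epsilon$ and $\epsilon^2$.

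*Lemma 1:* Let (A1)–(A5) hold, and fix $R_0>0$. Let $H(z)$ be a polynomial map with values in $\mathcal V$ that depends only on the orthogonal projection of $z$ on $\mathcal G$. Let $S$ be a symmetric matrix with range in $\mathcal G$, with $S=0$ if $J_*=0$.

For all small $\epsilon$ and all $0<\lambda\le\epsilon$, there are a finite sensor with error $O(\epsilon)$ and a point $\vartheta_c=\vartheta_*+O(\epsilon)$ such that, on $\mathcal K=\{\vartheta_c+\lambda z:|z|\le R_0\}$,
$$F=F^\circ+O(\kappa),\qquad F^\circ(\vartheta_c+\lambda z)=-\lambda(M-S)z+\epsilon^2H(z),\qquad\kappa=\epsilon^3+\epsilon\lambda.\tag{5}$$
Moreover, on $\mathcal K$ the matrix $B$ is within $O(\kappa)$ of a polynomial $B^\circ(\vartheta)$, and $\Pr\{g(v_{t+1})^T\vartheta=0\}=O(\kappa)$. The implied constants do not depend on $\epsilon$ or $\lambda$.

*Proof:* We construct two finite sets $I_1,I_2$ of relays.

*Step 1: Expansion of $H$.* Fix an odd integer $k_0\ge\deg H$. Let $\mathcal P$ be the space of polynomial maps $\mathcal G\to\mathcal V$ of degree at most $k_0$ that vanish at 0. Consider its elements
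$$z\mapsto h(u,v,a)\,q\big(g(v)^Tz\big),$$
where $q$ is a nondecreasing polynomial of degree at most $k_0$ with $q(0)=0$.

These elements positively span $\mathcal P$, for three reasons. First, (A3) persists for all $v\in\mathcal T$ near $v^0$. Second, each monomial $\sigma^k$ with $1\le k\le k_0$ is a difference of two admissible polynomials, as one sees by adding a large multiple of $\sigma+\sigma^{k_0}$. Third, the positive multiples of these vectors $g(v)$ fill an open subset of $\mathcal G$. The powers $(g(v)^Tz)^k$ therefore span all homogeneous polynomials of degree $k$ on $\mathcal G$.

Choose a finite positively spanning subfamily, indexed by $\alpha\in I_2$. We are free to perturb each pair $(u_\alpha,v_\alpha)$ slightly and independently. After doing so in Step 2, we absorb nonnegative coefficients into the $q_\alpha$ and obtain
$$H(z)-H(0)=\sum_{\alpha\in I_2}h_\alpha q_\alpha(g_\alpha^Tz),\qquad h_\alpha=h(u_\alpha,v_\alpha,a_\alpha),\quad g_\alpha=g(v_\alpha).\tag{6}$$

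*Step 2: Removing unwanted ties.* Call a symbol *clear* if it is emitted in only one state. A *pair context* is a value $\chi$ of $(s_{t-1},a_{t-1},a_t,R_t,a_{t+1},R_{t+1})$. Put
$$W_\chi(j,k)=\Pr\{\chi,s_t=j,s_{t+1}=k\}.$$
If $y_{t-1}$ is clear and $y_t,y_{t+1}$ have likelihood vectors $\ell',\ell$, then $\xi_t(j,k)\propto\ell'(j)W_\chi(j,k)\ell(k)$. The actions tie at $\theta_*$ exactly when $\ell'^TW_\chi\operatorname{diag}(\Delta)\ell=0$.

A *single context* is a value $\chi$ of $(s_t,a_t,a_{t+1},R_{t+1})$, and we put $W_\chi(k)=\Pr\{\chi,s_{t+1}=k\}$. If $y_t$ is clear and $y_{t+1}$ has likelihood vector $\ell$, then $v_{t+1}(k)\propto W_\chi(k)\ell(k)$.

Write $\chi\sim\chi'$ for contexts of the same kind with $W_\chi\propto W_{\chi'}$. By (A4), pair matrices have rank at least two, equivalent pair contexts share $a_t$, and equivalent single contexts share $(s_t,a_t)$.

For $\alpha\in I_2$, fix a pair context $\chi_\alpha$ with $a_t=a_\alpha$. Its matrix is a row and column scaling of $P(k|j,a_\alpha)$. So there are positive *base vectors* $\ell'_\alpha,\ell_\alpha$ that give the posterior $\xi^{u_\alpha,v_\alpha,a_\alpha}$ in this context. They lie on the hypersurface
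$$\mathcal Q_\alpha:=\ell_\alpha'^TW_{\chi_\alpha}\operatorname{diag}(\Delta)\ell_\alpha=0,$$
and small moves along it give small perturbations of $(u_\alpha,v_\alpha)$ with $v_\alpha\in\mathcal T$.

We claim that, after such moves, these base vectors give no tie in any single or pair context, except for $(\ell'_\alpha,\ell_\alpha)$ in contexts $\chi\sim\chi_\alpha$.

The quadratic form $\mathcal Q_\alpha$ has rank at least four, so it is irreducible. It is linear in $\ell_\alpha(1)$ with a nonvanishing coefficient. Division with respect to this variable shows that a polynomial vanishing on an open part of the hypersurface is divisible by $\mathcal Q_\alpha$.

Now consider an unwanted tie whose last symbol has base vector $\ell'_\alpha$ or $\ell_\alpha$, and hold the vectors of the other indices fixed. Its equation is of one of four types:

- a nonzero linear form, for a single context or a first vector with another index;
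- a quadratic form containing squares, if the same vector is used twice;
- a bilinear form in which the coefficient of $\ell'_\alpha(j)\ell_\alpha(k)$ has the sign of $\Delta_j$ rather than $\Delta_k$, if the order is reversed;
- the form $\ell_\alpha'^TW_\chi\operatorname{diag}(\Delta)\ell_\alpha$ with $\chi\not\sim\chi_\alpha$.

Since $\Delta$ takes both signs, none of these is a multiple of $\mathcal Q_\alpha$. Each of the finitely many unwanted ties is thus closed and nowhere dense in the product of the hypersurfaces. This proves the claim. Scale the vectors so that $\sum_{\chi\sim\chi_\alpha}\ell_\alpha'^TW_\chi\ell_\alpha=1$.

*Step 3: Expansion of $S$.* If $S=0$, let $I_1$ be empty. Otherwise, restrict attention to those $v\in\mathcal T$ for which
$$\sum_kv(k)\Delta_kW_\chi(k)/W_{\chi'}(k)\ne0\quad\text{for all single contexts }\chi\not\sim\chi'.$$
They are dense in $\mathcal T$, so the matrices $g(v)g(v)^T$ span the symmetric matrices with range in $\mathcal G$. By (4) and (A5), coefficients of both signs are available. Hence
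$$Sz=\sum_{\alpha\in I_1}h_\alpha q_\alpha(g_\alpha^Tz),\qquad h_\alpha=\mathcal H\big(\Gamma(\mathbf e_{j_\alpha}v_\alpha^T,a_\alpha)\big),\quad g_\alpha=g(v_\alpha),\tag{7}$$
with nondecreasing linear functions $q_\alpha$.

Fix a single context $\chi_\alpha$ with $(s_t,a_t)=(j_\alpha,a_\alpha)$. Take the base vector $\ell_\alpha(k)\propto v_\alpha(k)/W_{\chi_\alpha}(k)$, scaled so that $\sum_{\chi\sim\chi_\alpha}W_\chi^T\ell_\alpha=1$. Among single contexts, it gives a tie only when $\chi\sim\chi_\alpha$.

*Step 4: The sensor.* For the moment, let $\vartheta_c$ be any point with $|\vartheta_c-\vartheta_*|\le\sqrt\epsilon$. Take thresholds $\sigma_l=l\epsilon$ covering $[-T,T]$, where $T=1+R_0\max_\alpha|g_\alpha|$. Define
$$\beta_{\alpha l}=q_\alpha(\sigma_{l+1})-q_\alpha(\sigma_l)\in[0,K\epsilon],\qquad\delta_{\alpha l}=-\frac{g_\alpha^T\vartheta_c+\lambda\sigma_l}{g(\mathbf e_1)^T\vartheta_c}.$$
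Since $g_\alpha^T\vartheta_*=0$ and $g(\mathbf e_1)^T\vartheta_*=\Delta_1\ne0$, we have $\delta_{\alpha l}=O(|\vartheta_c-\vartheta_*|+\lambda)$.

The sensor has three kinds of symbols:

- for each $\alpha\in I_2$, a symbol $\alpha$ with $Y(\alpha|k)=\epsilon\,\ell'_\alpha(k)$;
- for each $\alpha\in I_1\cup I_2$ and each $l$, a symbol $(\alpha,l)$ with
$$Y((\alpha,l)|k)=\epsilon_\alpha\beta_{\alpha l}\,\ell_\alpha(k)\big(1+1\{k=1\}\,\delta_{\alpha l}/v_\alpha(1)\big),$$
where $\epsilon_\alpha=\lambda$ on $I_1$ and $\epsilon_\alpha=\epsilon$ on $I_2$;
- for each state, a clear symbol that takes the remaining probability.

For small $\epsilon$ this is a valid sensor, and its error is $O(\epsilon)$.

*Step 5: Choice of the center.* We sort the windows of extended observations at times $t-1,t,t+1$ into three classes, and assign a *reference action* $\bar a$ to each window.

A window is *designed*, with label $(\alpha,l)$, if $y_{t+1}=(\alpha,l)$, its context is equivalent to $\chi_\alpha$, and

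- $y_t$ is clear, when $\alpha\in I_1$;
- $y_{t-1}$ is clear and $y_t=\alpha$, when $\alpha\in I_2$.

On such a window, put $\bar a=1\{\sigma_l<0\}$.

A window that is not designed is *ordinary* if $y_{t+1}$ is clear, or $y_t$ is clear, or $y_{t-1}$ is clear and both later symbols come from $I_2$. By (A2) and Steps 2 and 3, its posterior stays a fixed distance from a tie at $\theta_*$. For small $\epsilon$, its target action is therefore the same for all $\vartheta$ and $\vartheta_c$ within $\sqrt\epsilon$ of $\vartheta_*$. Let $\bar a$ be this action.

Every remaining window has three ambiguous symbols, or two of which one comes from $I_1$. These windows have total probability $O(\kappa)$. On them, put $\bar a=0$.

Let $\bar B(\vartheta_c)=E\{\phi(s_{t+1},\bar a)\phi(s_t,a_t)^T\}$. The rule $\bar a$ does not depend on $\vartheta_c$. So $\bar B$ is a polynomial in the entries of $Y$, and is continuous in $\vartheta_c$. Also $\bar B=B_*+O(\epsilon)$, because $\bar a=a_*(s_{t+1})$ whenever $y_{t+1}$ is clear.

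By (3), the affine equation $\Phi(\vartheta,\bar B(\vartheta_c))=\epsilon^2H(0)$ has a unique solution $\vartheta=\vartheta_*+O(\epsilon)$, and this solution is continuous in $\vartheta_c$. Here the other agents' matrices equal $B^i_*$. Brouwer's theorem gives a point with
$$\Phi(\vartheta_c,\bar B(\vartheta_c))=\epsilon^2H(0),\qquad\vartheta_c=\vartheta_*+O(\epsilon).\tag{8}$$
Fix this $\vartheta_c$. Now $\delta_{\alpha l}=O(\epsilon)$.

*Step 6: The field.* On a designed window with label $(\alpha,l)$, we have $v_{t+1}\propto v_\alpha+\delta_{\alpha l}\mathbf e_1$. At $\vartheta=\vartheta_c+\lambda z\in\mathcal K$,
$$g(v_\alpha+\delta_{\alpha l}\mathbf e_1)^T\vartheta=\lambda\big(g_\alpha^Tz-\sigma_l+O(\epsilon)\big).\tag{9}$$
Summing the increments $\beta_{\alpha l}$ therefore gives
$$\sum_l\beta_{\alpha l}(\tilde a-\bar a)=q_\alpha(g_\alpha^Tz)+O(\epsilon).$$

The windows with label $(\alpha,l)$ have total probability $\lambda\beta_{\alpha l}(1+O(\epsilon))$ if $\alpha\in I_1$, and $\epsilon^2\beta_{\alpha l}(1+O(\epsilon))$ if $\alpha\in I_2$. On them $\Gamma(\xi_t,a_t)=\Gamma_\alpha+O(\epsilon)$, where $\Gamma_\alpha$ is the matrix that defines $h_\alpha=\mathcal H(\Gamma_\alpha)$. Since $B(\theta)-\bar B=E\{(\tilde a-\bar a)\Gamma(\xi_t,a_t)\}$, we obtain
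$$B(\theta)=\bar B+\lambda\sum_{\alpha\in I_1}\Gamma_\alpha q_\alpha(g_\alpha^Tz)+\epsilon^2\sum_{\alpha\in I_2}\Gamma_\alpha q_\alpha(g_\alpha^Tz)+O(\kappa).$$
The explicit terms define $B^\circ$.

At all points involved, the derivatives of $\Phi$ are within $O(\epsilon)$ of $-M$ and $\mathcal H$. The increments of its arguments are $O(\lambda+\epsilon^2)$. Expanding around (8), and using (6) and (7), proves (5).

Finally, by (9), only $O(1)$ labels can tie at a given $\vartheta$, and each has probability $O(\kappa)$. Ordinary windows never tie. This proves the last assertion. ■

### D. Averaging

The updates are discontinuous in $\vartheta$, so we give a direct averaging argument.

*Lemma 2:* In the setting of Lemma 1, start (1) inside $\mathcal K$ and freeze $\vartheta_t$ when it leaves $\mathcal K$. As $\nu\to0$ and $\mu/\nu\to0$, the paths $\vartheta_{\lfloor\tau/\mu\rfloor}$ are tight. Every weak limit is Lipschitz and satisfies $|\dot\vartheta-F^\circ(\vartheta)|\le K\kappa$ a.e. until it reaches $\partial\mathcal K$. The constant $K$ does not depend on $\epsilon$, $\lambda$ or $w_0$.

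*Proof:* Fix a horizon $T/\mu$. Constants $K'$ may depend on $T$, $w_0$ and the sensor.

We first bound $w$. The matrices $\hat C_t$ are bounded, positive semidefinite and $\mathcal X_{t+1}$-measurable. Also $E\{\hat C_{t+1}|\mathcal X_t\}\succeq P_{\min}C$. For small $\nu$, two successive factors $I-\nu\hat C_t$ therefore contract in conditional mean square by $1-c_1\nu$, for some $c_1>0$. Variation of constants gives $\sup_tE|w_t|^2\le K'$. Moreover, $|w_t|\le|w_0|+K\nu t$, so every step of $\vartheta_t$ before the horizon has length at most $K'\nu$.

By the bound on ties, each point of $\mathcal K$ is the center of an open ball on which the target action is nonconstant with probability $O(\kappa)$. Take a finite subcover, and divide time into blocks of length $n_0$. Call a block *good* if the following block averages are within $\kappa$ of their means, for all agents and all balls of the subcover:

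- the averages of $\hat b_t$ and $\hat C_t$;
- the average of $\hat B_t$ at the center of the ball;
- the average of the indicator that the target action is nonconstant on the ball.

By the ergodic theorem, the probability $p(n_0)$ that a block is not good tends to zero as $n_0\to\infty$.

For fixed $n_0$ and small $\nu$, the iterates of a block lie in one ball of the subcover. In a good block, the average of $\hat B_t(\theta_t)$ is then within $O(\kappa)$ of $B^\circ$ evaluated at the start of the block. For the other agents we put $B^\circ=B_*$.

Let $w^\circ(\vartheta)$ stack the polynomials $C^{-1}(b-C\theta+\gamma B^{\circ T}\theta)$. Let $\vartheta_{(k)},w_{(k)}$ be the values at the start of block $k$, and put
$$r_k=|w_{(k)}-w^\circ(\vartheta_{(k)})|,\qquad r_k'=(1+r_k)\,1\{\text{block }k\text{ is not good}\}.$$
Sum (1) over a block completed before the exit. For small $\nu$ and $\mu/\nu$, this gives
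$$r_{k+1}\le(1-c_2\nu n_0)r_k+K\nu n_0(\kappa+r'_k),$$
$$|\vartheta_{(k+1)}-\vartheta_{(k)}-\mu n_0F^\circ(\vartheta_{(k)})|\le K\mu n_0(\kappa+r_k+r'_k),$$
where $c_2>0$ depends only on the matrices $C^i$.

By the Cauchy–Schwarz inequality, $Er'_k\le K'\sqrt{p(n_0)}$. Iterating the first inequality bounds $r_k$ by $K\kappa$ plus a term with mean at most $K'(e^{-c_2\nu n_0k}+\sqrt{p(n_0)})$.

Up to its exit, the path is therefore the integral of $F^\circ$ plus a drift bounded by $K\kappa$, apart from a remainder whose expected supremum is at most
$$K'\big(\mu/\nu+\nu n_0+\sqrt{p(n_0)}\big).$$
Letting $\nu,\mu/\nu\to0$ and then $n_0\to\infty$ proves the lemma. ■

### E. Proof of Theorem 2

Choose a matrix $U$ whose $d$ columns span $\mathcal V\cap\mathcal G$ and satisfy $U^TM^{-1}U=I$. Put
$$Z=M^{-1}U,\qquad G=Z^TZ,\qquad\Pi=G^{-1}Z^T,\qquad M'=M-UU^T .$$
Then $M'$ is positive semidefinite, its kernel is the range of $Z$, and
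$$\Pi M'=0,\qquad\Pi Z=U^TZ=\Pi UG=I.$$

At a cost of $\delta/3$, we may assume that $f$ is a polynomial. Let $H_f(z)=UGf(U^Tz)$. Write $z=Zx+\zeta$, where $x=\Pi z$ and $\zeta\perp\ker M'$. Choose $\delta_1>0$ such that $|f(x+U^T\zeta)-f(x)|\le\delta/3$ on the tube $\{|x|\le1,\ |\zeta|\le\delta_1\}$. Choose $R_0$ so that the tube lies inside the open ball of radius $R_0$. The set $\mathcal N$ will be the image of the tube under $z\mapsto\vartheta_c+\lambda z$.

Suppose that, in the tube, a path satisfies
$$\dot z=-M'z+\eta\big(H_f(z)+\varrho\big),\qquad|\varrho|\le\frac{\delta}{3\|\Pi\|},\qquad0<\eta\le\eta_0.\tag{10}$$
Then $\dot\zeta=-M'\zeta+O(\eta)$. For a sufficiently small fixed $\eta_0$, the path cannot leave through $|\zeta|=\delta_1$. Applying $\Pi$ gives
$$\eta^{-1}\dot x=f(x+U^T\zeta)+\Pi\varrho,$$
which is the required estimate.

It remains to obtain (10). By Lemmas 1 and 2, both the solutions of (2) and the weak limits of (1) satisfy $\dot\vartheta=F^\circ+O(\kappa)$ inside $\mathcal K$.

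*Compatible tasks.* Take $S=0$, $H(z)=UU^Tz+\eta_0H_f(z)$ and $\lambda=\epsilon^2$. Dividing (5) by $\lambda$ gives
$$\dot z=-M'z+\eta_0H_f(z)+O(\epsilon).$$
For small $\epsilon$, this is (10) with $\eta=\eta_0$.

*Conflicting tasks.* Take $S=UU^T$, $H=H_f$ and $\lambda=c\epsilon$ with $c\le1$. Dividing (5) by $\lambda$ gives
$$\dot z=-M'z+(\epsilon/c)\big(H_f(z)+O(\epsilon+c)\big),$$
and the implied constant does not depend on $c$. Choose $c$ small, and then $\epsilon$ small. This is (10) with $\eta=\epsilon/c$.

In both cases $\mathcal N\subset\mathcal B$ for small $\epsilon$, and the sensor has error at most $K\epsilon$. Replacing $\epsilon$ by $\epsilon/K$ only changes the constants. ■

## V. Examples

In this section we verify (A3) through a condition on the transition probabilities. For $c\in\mathbb R^n$, put
$$\Sigma^a_{lj}=\sum_kc_k\frac{P(k|j,a)}{P(k|l,a)},$$
and join states $j$ and $l$ in the graph of action $a$ when $\Sigma^a_{lj}\Sigma^a_{jl}>0$.

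(C) The graphs of both actions are connected for some $c$ with $\sum_kc_k=0$ and $c_k\Delta_k\ge0$ for all $k$.

The graphs are unchanged when $c$ is replaced by $-c$. Condition (C) involves the rewards only through the policy $a_*$.

*Proposition 2:* Let (A1), (A2) and (C) hold.

a) If $J_*=0$, then (A3) holds. For tabular features, $d=n-2$. If both $\{\psi_k\}$ and $\{\phi(j,a)-\phi(l,a)\}$ span $\mathbb R^p$, as they do for generic features with $p\le n$, then $d=p-1$.

b) Start from a single tabular task with mean rewards $\bar r$. Form two equally weighted agents with the same $P$, $\pi$ and $\gamma$, with mean rewards $\bar r\pm\tilde r$, and with all parameters shared. If $\tilde r$ is small enough and takes both signs, then (A2), (A3) and (A5) hold, $J_*>0$ and $d=n-1$.

*Proof:* a) Connectedness is open in $c$ and invariant under scaling. We may therefore assume $c_k=v^0(k)\Delta_k$ with $v^0\in\mathcal T$. Since $w_*=0$,
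$$h(u,v,a)=\gamma\omega L^TD_*^TC^{-1}\sum_jy_j\phi(j,a),\qquad y_j=\sum_k\xi^{u,v,a}(j,k)\Delta_k,$$
and $\sum_jy_j=0$.

For $v=v^0$ and $u=\mathbf e_l+\sigma\mathbf e_j$, a limit of positive vectors, we get
$$y=\big(\sigma\Sigma^a_{lj}+O(\sigma^2)\big)(\mathbf e_j-\mathbf e_l).$$
Exchanging $j$ and $l$ shows that, along every edge, the closed cone generated by the vectors $y$ contains $\pm(\mathbf e_j-\mathbf e_l)$. By connectedness, it contains all vectors with zero sum. A convex cone that is dense in a finite-dimensional space equals that space. So (A3) holds, with
$$\mathcal V=L^TD_*^TC^{-1}\operatorname{span}\{\phi(j,a)-\phi(l,a)\}.$$
Under the two spanning conditions, $\mathcal V=L^T\mathbb R^p$ and $\mathcal G=L^T\theta_*^\perp$, so $d=p-1$.

For tabular features, $D_*=C(I-\gamma P_*)$, where $P_*$ is the state-action transition matrix of $a_*$. It follows that $\mathcal V=L^T\{\mathbf 1,Q^1\}^\perp$, where $Q^1$ is the Q-function of $a_*$ for the reward $1\{a=1\}$. Every $\psi(v)$ is orthogonal to $\mathbf 1$.

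The vector $(\psi_k^TQ^1)_k$ is not a multiple of $\Delta$. Otherwise $a_*$ would be greedy for $Q^1$ or $-Q^1$, and hence optimal for one of the rewards $\pm1\{a=1\}$. It would then be constant, whereas (C) forces $\Delta$ to take both signs. Thus $\mathcal V\cap\mathcal G$ is a hyperplane in $\mathcal G$, and $d=n-2$.

b) The point $\vartheta_*$ is the optimal Q-function for $\bar r$, and $w^1_*=\tilde r=-w^2_*$. This gives (A2), (A5) and $J_*>0$. All jumps lie in $\mathbf 1^\perp$.

For $\tilde r=0$, the jumps at $v^0$ positively span the hyperplane $\mathcal V_0=\{\mathbf 1,Q^1\}^\perp$ of $\mathbf 1^\perp$. By a), we may perturb $v^0$ so that $g(v^0)\notin\mathcal V_0$. The jumps then positively span the quotient $\mathbf 1^\perp/\mathbb Rg(v^0)$, and this persists for small $\tilde r$. By (4), their closed cone also contains $\pm g(v^0)$. Hence they positively span $\mathbf 1^\perp\supset\mathcal G$, and $d=n-1$. ■

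*Example 1 (open sets of models).* Let $n\ge3$, and take states with $a_*(k_1)=a_*(k_2)\ne a_*(k_0)$. Choose distinct numbers $z_j>0$ and positive transitions with
$$P(k_1|j,a)=z_jP(k_0|j,a),\qquad P(k_2|j,a)=z_j^{-1}P(k_0|j,a).$$
For $c=\mathbf e_{k_1}+\mathbf e_{k_2}-2\mathbf e_{k_0}$, the number $\Sigma^a_{lj}$ is a positive multiple of $z_j/z_l+z_l/z_j-2>0$. Both graphs are complete, and they remain so under small perturbations of $P$.

Bernoulli rewards with means $\frac13+\frac13\,1\{a=a_*(s)\}$ make $a_*$ uniquely optimal for every $\gamma$. An arbitrarily small perturbation of $P$ gives (A4). With tabular features, all assumptions are thus satisfied on an open set of models.

*Example 2 (random models).* Fix a nonconstant policy $a_*$. Let $P(k|j,a)\propto X_{jka}$, with independent $X_{jka}$ uniform on $[1,2]$. Then, with probability $1-O(e^{-c_0n})$ for an absolute $c_0>0$, condition (C) holds for every reward function whose unique optimal policy is $a_*$.

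To see this, let $I$ be the larger of the two sets on which $a_*$ is constant. Take $k_0\notin I$ and $c=\mathbf 1_I/|I|-\mathbf e_{k_0}$. Then $\Sigma^a_{lj}$ is a positive multiple of
$$\frac1{|I|}\sum_{k\in I}\frac{X_{jka}}{X_{lka}}-\frac{X_{jk_0a}}{X_{lk_0a}}.$$
For $j\ne l$, the average has mean $\frac32\ln2>1.03$. By Hoeffding's inequality, all these averages exceed $1.02$ with the stated probability. With the same order of probability, the numbers $X_{jk_0a}$, $j\in\mathcal S$, meet every one of the 100 equal subintervals of $[1,2]$. Neighbors in sorted order then have ratio at most $1.02$, so they are joined by an edge.

*Remark 1:* In Example 1, one tabular agent with four states can oscillate forever under an arbitrarily accurate sensor. With five states, it can follow a rescaled Lorenz field to any accuracy. For the two agents of Proposition 2 b), three and four states suffice. Each of these two agents alone has a limit set of diameter $O(\epsilon^2)$, so parameter sharing enlarges the worst-case oscillation by a factor of order at least $1/\epsilon$.

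*Remark 2:* Some assumption like (A3) is necessary. If one action is greedy in every state for each agent, the target actions are constant on $\mathcal B$ and (2) is a stable linear ODE there. We do not treat Gibbs target policies or continuous reward distributions, and we make no claim about typical sensors.

## References

[1] M. S. Stanković, M. Beko, and S. S. Stanković, "Decentralized multi-agent multi-task Q-learning with function approximation for POMDPs," in *Proc. IEEE Conf. Decision and Control*, 2024.

[2] H. R. Maei, C. Szepesvári, S. Bhatnagar, and R. S. Sutton, "Toward off-policy learning control with function approximation," in *Proc. Intern. Conf. Machine Learning*, 2010, pp. 719–726.

[3] Y. Wang, Y. Zhou, and S. Zou, "Finite-time error bounds for Greedy-GQ," *arXiv:2209.02555*, 2022.

[4] H.-J. Yoon, D. Lee, and N. Hovakimyan, "Hidden Markov model estimation-based Q-learning for partially observable Markov decision process," *arXiv:1809.06401*, 2018.

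[5] G. J. Gordon, "Reinforcement learning with function approximation converges to a region," in *Advances in Neural Information Processing Systems*, 2000.

[6] T. J. Perkins and M. D. Pendrith, "On the existence of fixed points for Q-learning and Sarsa in partially observable domains," in *Proc. Intern. Conf. Machine Learning*, 2002, pp. 490–497.

[7] A. Gopalan and G. Thoppe, "Does DQN learn?" *arXiv:2205.13617*, 2022.

[8] A. Satpathy, "Coarse learning in Markov decision problems," *arXiv:2612.17088*, 2026.

[9] P. Mehta and S. Meyn, "Optimistic training and convergence of Q-learning," *arXiv:2602.06146*, 2026.

[10] S. Smale, "On the differential equations of species in competition," *J. Mathematical Biology*, vol. 3, pp. 5–7, 1976.

[11] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," *arXiv:2103.03405*, 2021.

[12] A. Pinkus, *Ridge Functions*. Cambridge University Press, 2015.

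[13] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Mathematical Programming*, vol. 188, pp. 19–51, 2021.
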